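\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\supp}{\operatorname{supp}}
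\newcommand{\defeq}{\coloneqq}

\title{\bf A Direct Proof of Subspace Detection for\\
Noisy $\ell^{0}$-Sparse Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Noisy $\ell^{0}$-Sparse Subspace Clustering (noisy $\ell^{0}$-SSC) represents
each data point by the others through $\ell^{0}$-regularized least squares. The
main theorem of \citet{YangLi22} gives conditions under which an optimal
representation has the subspace detection property (SDP), that is, uses only
points from the correct subspace. Its proof goes through a second optimization
problem and perturbation bounds for singular values and orthogonal projections.
In this paper, we prove the theorem in a few lines by the triangle inequality,
with no auxiliary lemma. The proof gives a stronger statement. The lower bounds
on the regularization weight and on the restricted eigenvalue of the clean data
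are dropped, general position is relaxed to nonzero data, and a constant $2$ in
the separation condition becomes $1$, which is optimal. We also derive the
version of the theorem with conditions in terms of the regularization weight,
and we show that the published semi-random version holds vacuously.
\end{abstract}

\section{Introduction}

Many high-dimensional data sets are well approximated by a union of
low-dimensional subspaces, and subspace clustering asks which points share a
subspace. Sparse Subspace Clustering (SSC) \citep{ElhamifarV13} writes every
point as a sparse combination of the others and runs spectral clustering on the
coefficients. The usual criterion for the success of the first step is the
subspace detection property (SDP): no point is represented with the help of a
point from another subspace.

For sparsity induced by the $\ell^{1}$-norm, \citet{Soltanolkotabi12} give
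geometric conditions for SDP, and \citet{WangX13} and \citet{TsakirisV18} treat
noisy data. Greedy selection is analyzed by \citet{YouRV16} and, under bounded
noise, by \citet{Wu20}. For the $\ell^{0}$-norm, \citet{Yang16,Yang18ijcv} show
that SDP holds almost surely for clean data drawn from continuous distributions
on distinct subspaces, and \citet{Yang18} studies clean data after
dimensionality reduction.

The work closest to ours is \citet{YangLi22}, whose main result (their
Theorem~3.1) establishes SDP for $\ell^{0}$-SSC on noisy data. Theirs is the
only earlier proof of this result that we know. It shows that an optimal
solution $\bbeta^*$ of the noisy problem is first \emph{feasible}, and then
\emph{optimal}, for a constrained $\ell^{0}$ problem whose dictionary is the
clean data, and it concludes by examining the optimal solutions of that problem.
Optimality is the laborious step. It takes two perturbation lemmas, which rest
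on the inequality of \citet{Weyl12} and on a perturbation bound for orthogonal
projections \citep{Stewart77}.

In this paper, we observe that this step and the constrained problem are both
unnecessary. Apply the coefficients $\bbeta^*$ to the clean data. The result is
close to the clean version of the point being represented. If a point from
another subspace were used, the result would lie in an external subspace, and
those are assumed to be far away. Only one vector is perturbed in this argument,
so no two spans have to be compared.

\subsection{Notations}

Matrices and vectors are set in bold, $[n]=\{1,\ldots,n\}$, and $\be_j$ is the
$j$-th standard basis vector. We write $\supp(\bbeta)$ for the support of
$\bbeta$ and $\|\bbeta\|_0$ for its size. The matrix $\bA_J$ consists of the
columns of $\bA$ indexed by $J$, and $\bA_{\bbeta}\defeq\bA_{\supp(\bbeta)}$.
The column space of $\bA$ is $\bH_{\bA}$. Its smallest singular value is
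$\sigma_{\min}(\bA)$, which equals $\min_{\|\bv\|_2=1}\|\bA\bv\|_2$ when $\bA$
has no more columns than rows. The Euclidean distance from $\by$ to a subspace
$\bH$ is $d(\by,\bH)$, and $\bB(\by,\rho)$ is the closed ball with center $\by$
and radius $\rho$. A minimum or infimum over the empty set is $+\infty$. Theorem
numbers in \citet{YangLi22} refer to the arXiv version.

\subsection{Contributions}

First, we give a short self-contained proof of a strengthening
(Theorem~\ref{thm:main}) of the main theorem of \citet{YangLi22}, which is
restated as Theorem~\ref{thm:YL}. The whole proof is in
Appendix~\ref{app:main}, and Table~\ref{tab:compare} compares it with the
original.

\begin{table}[ht]
\centering\small
\caption{\small The two proofs and their hypotheses. The symbols are defined in
Sections~\ref{sec:setup} and~\ref{sec:analysis}.}
\label{tab:compare}
\vspace{0.05in}
\renewcommand{\arraystretch}{1.25}
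\begin{tabular}{|l|c|c|}
\hline
 & \citet{YangLi22} & This paper \\ \hline
Auxiliary lemmas & three & none \\ \hline
Constrained $\ell^{0}$ problem & used & not used \\ \hline
Perturbation theorems & singular values, projections & none \\ \hline
Clean data & general position, $\delta<\bar\sigma_{\bY}^*$ & nonzero \\ \hline
Regularization weight & $\lambda>\tau_0$ & $\lambda>0$ \\ \hline
Separation radius & $\delta+c^*+2\delta\sqrt{r^*}/\sigma_{\bX}^*$
 & $\delta+c^*+\delta\sqrt{r^*}/\sigma_{\bX}^*$ \\ \hline
\end{tabular}
\end{table}

Two ingredients come from \citet{YangLi22}. Our bound on the accumulated noise
is the estimate in their feasibility step, improved by a factor of two. The
final contradiction with an external subspace is also how they conclude, for
both clean and noisy data. Our contribution is to join the two directly. A basis
extension makes this possible without knowing that the selected clean points are
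linearly independent.

Second, we account for the two other guarantees that \citet{YangLi22} state for
noisy $\ell^{0}$-SSC. Their Theorem~3.3 follows from Theorem~\ref{thm:lambda}
below. Their semi-random Theorem~3.6 has incompatible hypotheses
(Proposition~\ref{prop:random}). Their results on random projections are outside
the scope of this paper.

\section{Problem Setup}\label{sec:setup}

The clean data $\bY=[\by_1,\ldots,\by_n]\in\RR^{d\times n}$ come from distinct
subspaces $\cS_1,\ldots,\cS_K$ of dimensions $d_1,\ldots,d_K\ge1$. Accordingly,
$[n]$ is partitioned into sets $I_1,\ldots,I_K$ of sizes $n_1,\ldots,n_K$, with
$\by_j\in\cS_k$ for $j\in I_k$. We put $\bY^{(k)}\defeq\bY_{I_k}$ and
$d_{\max}\defeq\max_k d_k$. One observes $\bX=\bY+\bN$, whose columns
$\bx_j=\by_j+\bn_j$ satisfy
\[
\|\bx_j\|_2=1,\qquad \|\bn_j\|_2\le\delta\qquad\text{for all } j\in[n].
\]
Given $\lambda>0$, noisy $\ell^{0}$-SSC computes the sparse code of $\bx_i$ by
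solving
\begin{equation}\label{eq:problem}
\min_{\bbeta\in\RR^n,\ \bbeta_i=0}\;
L(\bbeta)=\|\bx_i-\bX\bbeta\|_2^2+\lambda\|\bbeta\|_0 .
\end{equation}
For a nonzero optimal solution $\bbeta^*$, define
\[
r^*\defeq\|\bbeta^*\|_0,\qquad
c^*\defeq\|\bx_i-\bX\bbeta^*\|_2,\qquad
\sigma_{\bX}^*\defeq\sigma_{\min}(\bX_{\bbeta^*}).
\]
The columns of $\bX_{\bbeta^*}$ are linearly independent, since otherwise fewer
of them would give the same fit. Hence $r^*\le d$ and $\sigma_{\bX}^*>0$.

\begin{definition}[Subspace detection property]
Let $i\in I_k$. SDP holds for $\bx_i$ with $\bbeta^*$ if
$\supp(\bbeta^*)\subseteq I_k$.
\end{definition}

\section{Analysis for Noisy \texorpdfstring{$\ell^{0}$}{l0}-SSC}
\label{sec:analysis}

We begin with the deterministic model, in which the subspaces and the data are
fixed. We then turn to the semi-random model, in which the clean data are drawn
at random from fixed subspaces. The proofs are in the appendix.

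\subsection{Noisy \texorpdfstring{$\ell^{0}$}{l0}-SSC: Deterministic Analysis}

The following notion, taken from \citet{YangLi22}, is the only one that our main
result needs.

\begin{definition}[External subspace]\label{def:external}
Let $i\in I_k$. An external subspace of $\by_i$ is a subspace $\bH_{\bY_J}$,
where $J\subseteq[n]\setminus\{i\}$, $J\not\subseteq I_k$, and the columns of
$\bY_J$ are linearly independent. Those of dimension at most $r$ form the set
$\cH_{\by_i,r}$, and
\[
M_{i,r}\defeq\min\{d(\by_i,\bH)\colon \bH\in\cH_{\by_i,r}\}.
\]
\end{definition}

\begin{theorem}[SDP from separation alone]\label{thm:main}
Let $\bbeta^*$ be a nonzero optimal solution to \eqref{eq:problem}. If no column
of $\bY$ is zero and
\begin{equation}\label{eq:separation}
M_{i,r^*}>\delta+c^*+\frac{\delta\sqrt{r^*}}{\sigma_{\bX}^*},
\end{equation}
then SDP holds for $\bx_i$ with $\bbeta^*$.
\end{theorem}

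Some more terms are needed to state the original theorem. The data $\bY$ are in
\emph{general position} if, for every $k$, any $d_k$ or fewer columns of
$\bY^{(k)}$ are linearly independent. Let
\[
\bar\sigma_{\bY}^*\defeq
\min_{\substack{1\le|J|<r^*\\ \operatorname{rank}(\bY_J)=|J|}}
\frac{\sigma_{\min}(\bY_J)}{\sqrt{|J|}},
\qquad
\tau_0\defeq\frac{2\delta\sqrt{r^*}}{\sigma_{\bX}^*}
+\frac{\delta}{\bar\sigma_{\bY}^*-\delta}.
\]

\begin{theorem}[{\citealp[Theorem~3.1]{YangLi22}}]\label{thm:YL}
Let $\bbeta^*$ be a nonzero optimal solution to \eqref{eq:problem}. Assume that
$\bY$ is in general position, $\delta<\bar\sigma_{\bY}^*$, $\lambda>\tau_0$, and
the ball $\bB\big(\by_i,\ \delta+c^*+2\delta\sqrt{r^*}/\sigma_{\bX}^*\big)$
meets no member of $\cH_{\by_i,r^*}$. Then SDP holds for $\bx_i$ with
$\bbeta^*$.
\end{theorem}

Theorem~\ref{thm:YL} is a special case of Theorem~\ref{thm:main}: general
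position excludes zero columns, and the condition on the ball implies
\eqref{eq:separation}.

\begin{remark}[The improvement is strict and optimal]\label{rem:sharp}
Take $\bX=[\be_1,-\be_1,\be_2]$, $\bY=\frac34\bX$, $I_1=\{1,2\}$, $I_2=\{3\}$
and $\delta=\lambda=\frac14$. For $i=1$ we have $r^*=\sigma_{\bX}^*=1$, $c^*=0$
and $M_{1,1}=\frac34$. Theorem~\ref{thm:main} applies, while
Theorem~\ref{thm:YL} does not. In the other direction, for every $r^*\ge1$ there
are data with $\delta>0$ for which the two sides of \eqref{eq:separation} are
equal and SDP fails; see Appendix~\ref{app:sharp}.
\end{remark}

Condition \eqref{eq:separation} involves the solution $\bbeta^*$. It can be
replaced by a condition on $\lambda$ and on
\[
\sigma_{\bX,r}\defeq\min\{\sigma_{\min}(\bX_J)\colon 1\le|J|\le r\}.
\]

\begin{theorem}[SDP with a condition on $\lambda$]\label{thm:lambda}
Let $0<\lambda<1$, let $i\in I_k$ with $n_k\ge d_k+1$, and let $\bbeta^*$ be a
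nonzero optimal solution to \eqref{eq:problem} with $r^*\le r_0$. If no column
of $\bY$ is zero, $\sigma_{\bX,r_0}>0$, and
\begin{equation}\label{eq:lambda}
M_{i,d_k}>\delta+\sqrt{1-\lambda}
+\frac{\delta}{\sigma_{\bX,r_0}\sqrt{\lambda}},
\end{equation}
then SDP holds for $\bx_i$ with $\bbeta^*$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:lambda} contains Theorem~3.3 of \citet{YangLi22}. The
hypotheses there include general position, $n_k\ge d_k+1$, $r^*\le r_0$ and
$\lambda_1<\lambda<1$, where
\[
\lambda_1\defeq\inf\Big\{0<s<1\colon
\sqrt{1-s}+\frac{2\delta}{\sigma_{\bX,r_0}\sqrt{s}}<M_{i,d_k}-\delta\Big\}.
\]
The left side of the inequality decreases in $s$. The inequality therefore holds
at $s=\lambda$, and \eqref{eq:lambda} follows. Their second lower bound on
$\lambda$ and their conditions on the spectrum of $\bY$ are not needed.
\end{remark}

\subsection{Noisy \texorpdfstring{$\ell^{0}$}{l0}-SSC: Randomized Analysis}

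In the semi-random model, the clean points are independent and uniform on the
unit spheres of their subspaces. Theorem~3.6 of \citet{YangLi22} concerns this
model. Its hypotheses include
\begin{gather}
1<r^*\le r_0\le\lfloor1/\lambda\rfloor\le d_k\quad\text{for all }k\in[K],
\label{eq:rand-a}\\
t>0,\qquad m_t\defeq\frac1{d_{\max}}-2t\sqrt{1-\frac1{d_{\max}}}-t^2>0,
\label{eq:rand-b}\\
\delta<c,\qquad
\inf\Big\{0<s<1\colon\sqrt{1-s}
+\frac{2\delta}{\sqrt{r_0}\,(c-\delta)\sqrt{s}}<m_t-\delta\Big\}<\lambda<1,
\label{eq:rand-c}
\end{gather}
where $c$ is a number defined through the subspace affinities. Its conclusion is
that SDP holds for all points with probability at least
\begin{equation}\label{eq:rand-prob}
1-\sum_{k=1}^K\Big(e^{-c_1d_k}+2n_ke^{-d_k^{0.9}}\Big)
-8\sum_{k=1}^K n_ke^{-d_kt^2/2},
\end{equation}
where $c_1>0$ is a constant.

\begin{proposition}[The semi-random conditions are incompatible]
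\label{prop:random}
Conditions \eqref{eq:rand-a}--\eqref{eq:rand-c} cannot hold together. Moreover,
\eqref{eq:rand-b} alone makes \eqref{eq:rand-prob} negative.
\end{proposition}

\begin{remark}
The semi-random theorem is thus true as stated, but only vacuously, and it does
not support a comparison with $\ell^{1}$-SSC in terms of subspace affinity. A
meaningful semi-random guarantee would need different hypotheses, and we do not
claim one here.
\end{remark}

\section{Conclusion}

We have shown that subspace detection for noisy $\ell^{0}$-SSC follows from
separation from the external subspaces by applying the optimal coefficients to
the clean data. This proves the main theorem of \citet{YangLi22} without matrix
perturbation theory, under fewer hypotheses, and with the optimal constant in
the separation radius.

\appendix
\bigskip
\noindent\textbf{\large Appendix}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

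\begin{proof}
The vector $\bX\bbeta^*$ is the orthogonal projection of $\bx_i$ onto
$\bH_{\bX_{\bbeta^*}}$, since otherwise refitting on the same columns would
decrease $L$. Hence $\sigma_{\bX}^*\|\bbeta^*\|_2\le\|\bX\bbeta^*\|_2\le1$, and
$\|\bbeta^*\|_1\le\sqrt{r^*}/\sigma_{\bX}^*$ by the Cauchy--Schwarz inequality.
The identity $\by_i-\bY\bbeta^*=-\bn_i+(\bx_i-\bX\bbeta^*)+\bN\bbeta^*$ now
gives
\begin{equation}\label{eq:key}
\|\by_i-\bY\bbeta^*\|_2
\le\delta+c^*+\delta\|\bbeta^*\|_1
\le\delta+c^*+\frac{\delta\sqrt{r^*}}{\sigma_{\bX}^*}
<M_{i,r^*}.
\end{equation}
Let $i\in I_k$, and suppose that some $j\in\supp(\bbeta^*)$ is not in $I_k$.
Extend the nonzero vector $\by_j$ to a basis of $\bH_{\bY_{\bbeta^*}}$ using
columns of $\bY_{\bbeta^*}$. The index set of this basis has at most $r^*$
elements, contains $j$, and omits $i$ because $\bbeta^*_i=0$. So
$\bH_{\bY_{\bbeta^*}}\in\cH_{\by_i,r^*}$. This subspace contains $\bY\bbeta^*$,
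which contradicts \eqref{eq:key}.
\end{proof}

\begin{remark}[Repeated points]
Definition~\ref{def:external} identifies data points by their indices.
Theorem~\ref{thm:YL} also holds if they are identified by their values, so that
copies of $\by_i$ are barred from spanning external subspaces. This affects the
proof only if $\by_l=\by_i$ for some $l\ne i$. The hypotheses of that theorem
give $2\delta\le\tau_0<\lambda\le L(\bbeta^*)\le L(\bzero)=1$, so in this case
$\lambda r^*\le L(\be_l)\le4\delta^2+\lambda<2\lambda$. Thus $r^*=1$, and the
basis above is a single point outside $\bY^{(k)}$, which is not a copy
of~$\by_i$.
\end{remark}

\subsection{The Equality Case in Remark~\ref{rem:sharp}}\label{app:sharp}

Fix $r\ge1$, $0<\delta<1/\sqrt r$ and $0<\lambda<1/r$. Let $d=n=r+1$, and
consider the unit vector
$\bu=(\delta,\ldots,\delta,\sqrt{1-r\delta^2})^{\top}$. Set
\[
\bx_j=\be_j,\quad \by_j=\bx_j-\delta\bu\quad(j\in[r]),\qquad
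\bx_n=\frac1{\sqrt r}\sum_{j=1}^r\be_j,\quad \by_n=\bx_n+\delta\bu .
\]
The vectors $\by_1,\ldots,\by_r$ are orthogonal to $\bu$, and they are linearly
independent because $\be_1,\ldots,\be_r,\bu$ are. They therefore span the
hyperplane $\cS_1\defeq\bu^{\perp}$. Let $\cS_2$ be the line spanned by $\by_n$,
with $I_1=[r]$ and $I_2=\{n\}$.

For $i=n$, the best code with $m$ nonzero entries has objective value
$1-m/r+\lambda m$, which strictly decreases in $m$. Hence $r^*=r$, $c^*=0$ and
$\sigma_{\bX}^*=1$, and SDP fails. The subspace $\cS_1$ is external for $\by_n$
and contains all its other external subspaces. So
$M_{n,r}=\bu^{\top}\by_n=\delta+\delta\sqrt r$, which is the right side of
\eqref{eq:separation}.

\subsection{Proof of Theorem~\ref{thm:lambda}}

\begin{proof}
Write $\sigma=\sigma_{\bX,r_0}$, so that $\sigma\le\sigma_{\bX}^*$. From
$(c^*)^2+\lambda r^*\le L(\bzero)=1$ we get $c^*\le\sqrt{1-\lambda}$ and
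$r^*\le1/\lambda$. Then \eqref{eq:lambda} gives
\begin{equation}\label{eq:lambda-step}
M_{i,d_k}>\delta+c^*+\frac{\delta\sqrt{r^*}}{\sigma}.
\end{equation}
If $I_k=[n]$, there is nothing to prove. Otherwise $\by_i$ has an external line,
so $M_{i,d_k}\le\|\by_i\|_2\le1+\delta$, and \eqref{eq:lambda-step} yields
$\delta\sqrt{r^*}<\sigma$.

Suppose that $r^*>d_k$. Choose $J\subseteq I_k$ with $|J|=d_k+1\le r^*$. The
columns of $\bY_J$ lie in $\cS_k$, so $\bY_J\bv=\bzero$ for some unit vector
$\bv$. This leads to the contradiction
\[
\sigma\le\|\bX_J\bv\|_2=\|\bN_J\bv\|_2\le\delta\sqrt{r^*}<\sigma .
\]
Therefore $r^*\le d_k$ and $M_{i,r^*}\ge M_{i,d_k}$. Now \eqref{eq:lambda-step}
implies \eqref{eq:separation}, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:random}}

\begin{proof}
By \eqref{eq:rand-a}, $\lambda\le\frac12$ and $d_{\max}\ge2$. By
\eqref{eq:rand-b} and \eqref{eq:rand-c}, some $s<\lambda$ satisfies
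$\sqrt{1-s}<m_t<1/d_{\max}\le\frac12$. Then $\lambda>s>\frac34$, a
contradiction.

For the second claim, \eqref{eq:rand-b} gives $d_kt^2<1$ for every $k$. The last
term subtracted in \eqref{eq:rand-prob} therefore exceeds $8ne^{-1/2}>1$.
\end{proof}

\end{document}
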